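# Trading Time for Seeds: Tight Bounds for Threshold Activation with Rate Changes in Undirected Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A topic in an Online Social Network (OSN) may spread faster each time it passes a popularity threshold. The Threshold Activation Problem under Dynamic Influence Propagation (TAP-DIP) asks for the fewest seeds that reach a given audience by a deadline under such feedback. An $O(\log n)$ ratio is known for one rate change, and the case of several changes was left open. We determine the approximability when the deadline may be stretched by a constant factor. We assume an undirected network, finite edge delays with nondecreasing hazard rates, and thresholds on the expected influence. With one rate change, $(1+\epsilon)\mathrm{OPT}+O_\epsilon(1)$ seeds suffice, with a stretch depending only on $\epsilon$. With two changes, no constant stretch permits such a scheme. For a large fixed number $K$ of changes, the best asymptotic ratio is $\Theta(\log K)$, with a stretch depending only on $K$. For any number of changes and a polynomially bounded total speed-up, it is $\Theta(\log\log\log n)$, with an absolute constant stretch. All thresholds are met exactly. The lower bounds hold under standard complexity assumptions.

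## I. Introduction

A viral marketing campaign gives a product to a few seed users and relies on word of mouth to reach a target audience in time. Pan, Kuhnle, Li and Thai [1] reported that retweet delays shrink once a topic is trending. They modelled this by a propagation rate that jumps at a popularity threshold, and called the resulting seed minimization problem TAP-DIP. Their algorithm FAST applies the threshold to the expected influence, reduces the problem to threshold activation with several deadlines (Multi-TAP, or MTAP), and obtains a ratio of $2\log n$. They left open how to treat rates that change many times or continuously.

The logarithm comes from Set Cover, and it cannot be avoided if the deadline is rigid. A deadline, however, is often easier to move than a budget. We therefore ask how many seeds an efficient algorithm needs if it may run $C$ times longer than the optimum. We call $C$ the *stretch*. In directed networks, extra time does not remove the logarithm [2]. We show that in undirected networks it removes nearly all of it, and we identify what remains.

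The main challenge is that a seed has to be close to a user in two senses. It must reach her *quickly*, and it must reach her *reliably*, because an exact threshold can tolerate very few misses. A fast link may be unreliable and a reliable link may be slow. Each rate change introduces a new deadline, and with it a new trade-off between the two. Two deadlines lead to bipartite matching, and three lead to three-dimensional matching. On the other hand, multiplying the time by a constant raises failure probabilities to a constant power. Hence only $O(\log\log n)$ levels of reliability can be told apart, and covering them all costs the logarithm of that number.

Our contributions are as follows. They concern undirected networks, finite delays with nondecreasing hazard rates, and thresholds on expected influence. The stretch never depends on the network or on the size of the speed-ups.

- For one rate change we give an asymptotic approximation scheme, with stretch $O(\epsilon^{-3}\log(1/\epsilon))$.
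- For any nondecreasing rate schedule with total speed-up $R\le\mathrm{poly}(n)$, we find $O(\log\log\log n)\,\mathrm{OPT}+\mathrm{polylog}(n)$ seeds with an absolute constant stretch. For a fixed number $K$ of changes, the asymptotic ratio is $O(\log K)$ with a stretch depending on $K$.
- We prove matching lower bounds for every constant stretch. The scheme does not extend to two changes, and the ratios $\log K$ and $\log\log\log n$ are optimal up to constant factors.

**Related Work.** Influence maximization was formalized by Kempe et al. [3], and we use the continuous-time diffusion of [4]. Recent algorithms improve the running time of the $1-1/e$ guarantee [5], [6]. Goyal et al. [2] studied the trade-off between seeds and time in directed networks. Zhang et al. [7] considered thresholds on the actual influence. Extra speed as a resource for algorithms comes from scheduling [8].

With deterministic delays, stretching a deadline amounts to dilating a radius in $k$-center. Outliers and user-specific radii are handled in [9]–[11], and we borrow their greedy filtering. Clustering of probabilistic graphs by connection probability is studied in [12]. The conflict between speed and reliability does not arise in these settings. We also use the submodular cuts of [13], sampling with alteration [14], the two-pass selection of Chvátal and Lovász [15], and the conditional correlation inequalities of van den Berg, Häggström and Kahn [16]. The second half of our packing lemma adapts an argument of Kozma and Nitzan [17, Lemma 2].

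**Organization.** Section II defines the model and the problems. Section III solves TAP-DIP using an algorithm for MTAP, which Section IV provides. Section V gives the lower bounds and Section VI concludes. Most proofs are in the appendix.

## II. Model and Problem Definition

### A. The DIP Model

The OSN is a graph $G=(V,E)$ with $n$ nodes. Each arc has an independent random delay. Let $B_t(S)$ be the set of nodes within total delay $t$ of the seed set $S$, and let $\mathbb I_t(S)=\mathbb E|B_t(S)|$. We make three assumptions throughout.

1. **Symmetry.** Each edge consists of two opposite arcs with the same delay distribution.
2. **Nondecreasing hazard.** Delays are finite and have densities, and $\Lambda(t)=-\ln\Pr[\text{delay}>t]$ is convex on each edge. Different edges may have different distributions. Exponential delays qualify, as do Weibull delays of shape at least 1. In the notation of [1], $p_{uv}=1$.
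3. **Expected trigger.** Thresholds refer to expected influence, as in the analysis of FAST.

Algorithms can sample the delays and must succeed with probability at least $1-1/n$.

A *rate schedule* consists of thresholds $\theta_1<\dots<\theta_{K+1}\le n-1$ and rates $1=r_0<r_1<\dots<r_K=R$. Once the expected influence reaches $\theta_i$, where $i\le K$, all transmissions proceed at rate $r_i$. The last threshold is the target audience.

Let $\tau_i(S)=\inf\{t:\mathbb I_t(S)\ge\theta_i\}$ and $\tau_0(S)=0$. The campaign finishes at time

$$\mathcal T(S)=\sum_{i=1}^{K+1}\frac{\tau_i(S)-\tau_{i-1}(S)}{r_{i-1}}=\sum_{i=1}^{K+1}w_i\tau_i(S),\qquad w_i=\frac1{r_{i-1}}-\frac1{r_i},\tag{1}$$

where $1/r_{K+1}:=0$.

### B. The TAP-DIP and MTAP Problems

**Definition 1 (TAP-DIP).** Given a network, a rate schedule and a deadline $T$, let OPT be the minimum size of a set $S$ with $\mathcal T(S)\le T$. A set has *stretch $C$* if $\mathcal T(S)\le CT$.

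**Definition 2 (MTAP).** Given groups $V^l\subseteq V$, deadlines $t_l>0$ and quotas $q_l\le|V^l|-1$ for $l=1,\dots,L$, let OPT be the minimum size of a set $S$ with $\mathbb E|B_{t_l}(S)\cap V^l|\ge q_l$ for all $l$. A set has *stretch $C$* if it meets every quota at time $Ct_l$.

Some stretch is necessary. With delays uniform on $[1,1.1]$, deadline $1.1$ and quota $n-1$, any stretch below $1.8$ leaves the problem of dominating all nodes but one. That problem is as hard to approximate as Set Cover.

## III. Solution to TAP-DIP

By (1), a seed set is good if it reaches each threshold nearly as early as the optimum does. We guess these times and treat MTAP as a black box.

**Lemma 1.** *Let $L=1+\min\{K,\lfloor\log_2R\rfloor\}$. Suppose MTAP with at most $L$ quotas can be solved with stretch $C$ and $\psi(\mathrm{OPT})$ seeds, where $\psi$ is nondecreasing. Then at most $4^L$ calls solve TAP-DIP with stretch $4C$ and $\psi(\mathrm{OPT})$ seeds.*

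**Theorem 1.** *Under Assumptions 1–3, TAP-DIP has randomized algorithms with the following guarantees.*

*(a) For any $K$: an absolute constant stretch and $O(\log\log\log n)\,\mathrm{OPT}+O(L\log 2L)$ seeds, with $L$ as in Lemma 1. The time is polynomial in the input size and $2^L$.*

*(b) For fixed $K\ge2$: stretch $O(K^3\log K)$ and $O(\log K)\,\mathrm{OPT}+O(K^3\log K)$ seeds, in polynomial time.*

*(c) For $K=1$ and $0<\epsilon\le1/10$: stretch $O(\epsilon^{-3}\log(1/\epsilon))$ and $(1+\epsilon)\mathrm{OPT}+O(\epsilon^{-3}\log(1/\epsilon))$ seeds. The time is polynomial in the input size and $1/\epsilon$.*

*Proof.* Combine Lemma 1 with Theorem 2 below. ∎

Part (a) also covers continuously increasing rates. Rounding the rate down to a power of two at most doubles the finishing time and leaves at most $\log_2R$ changes.

## IV. StretchSeed: Solution to Multi-TAP

### A. The Reliability Function

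For sets $A,X$, define

$$c_t(A,X)=\Pr[B_t(A)\cap X=\emptyset],\qquad H_t(A,X)=-\ln c_t(A,X).$$

Reversing all arcs shows that $c_t(A,X)=c_t(X,A)$. Thus a seed set $S$ misses user $u$ at time $t$ with probability $e^{-H_t(u,S)}$.

**Lemma 2.**

*(i) $H_{at}(u,X)\ge aH_t(u,X)$ for positive integers $a$.*

*(ii) $c_{t+t'}(u,X)\le c_t(u,A)+\max_{v\in A}c_{t'}(v,X)$.*

*(iii) $H_t(u,\cdot)$ is monotone and submodular.*

The next lemma replaces the fact that disjoint balls need distinct centers. Users who are poorly connected to one another cannot all be well connected to a small set.

**Lemma 3 (Packing).** *Let $u_1,\dots,u_m$ be distinct nodes and $Z\subseteq V$. Then $m\le2|Z|$ under either of the following conditions.*

*(i) There are $h\ge1$ and $0<t_1\le\dots\le t_m$ such that, for all $i$, $H_{2t_i}(u_i,\{u_j:j<i\})\le4h$ and $H_{t_i}(u_i,Z)\ge10h$.*

*(ii) There are $t>0$ and $h_1,\dots,h_m\ge1$ such that, for all $i$, $H_{2t}(u_i,\{u_j:j\ne i\})\le8h_i$ and $H_t(u_i,Z)\ge10h_i$.*

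### B. The Relaxation

Fix a budget $k$ and $\epsilon\le1/10$, and set

$$\gamma=\frac{\epsilon^3}{20},\quad M=\Big\lceil\frac{20}\gamma\Big\rceil,\quad C=4M\Big\lceil3+\ln\frac1\epsilon\Big\rceil,\quad\zeta=\frac{\epsilon}{2n^2},\quad J=\Big\lceil\log_2\ln\frac1\zeta\Big\rceil .$$

A *demand* is a pair $d=(u,l)$ with $u\in V^l$. Its deadline is $t=t_l$. For $0\le j\le J$, choose a *near set* $N_{dj}$ that contains every $v$ with $H_t(u,v)\ge\gamma2^j$, and only nodes with $H_t(u,v)\ge\gamma2^j/2$. Define

$$F_{dj}(S)=\min\{1,\ 2^{-j}H_t(u,S\setminus N_{dj})\}.$$

This function is monotone and submodular, and its marginal values are at most $\gamma$.

Let $\mathrm{Poi}(x)$ be the random set that contains each $v$ independently with probability $1-e^{-x_v}$. Write $\bar F_{dj}(x)=\mathbb E F_{dj}(\mathrm{Poi}(x))$ and $x(A)=\sum_{v\in A}x_v$.

The variables $x_v,y_{dj},f_d$ lie in $[0,1]$. We think of $f_d$ as the failure probability of $d$, and of $y_{dj}$ as the extent to which $d$ has reliability $2^j$. The constraints are

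$$x(V)\le k,\qquad f_d\ge1-y_{d0},\qquad f_d\ge3^{-2^j}(1-y_{dj}),\qquad\sum_{u\in V^l}(1-f_{(u,l)})\ge q_l,\tag{2}$$

$$y_{dj}\le x(N_{dj})+2\bar F_{dj}(x)+\zeta.\tag{3}$$

**Lemma 4.** *If $k\ge\mathrm{OPT}$, a solution of (2) and (3) can be found in time polynomial in the input size and $1/\epsilon$.*

Every test below compares a probability with a threshold of at least $1/\mathrm{poly}(n/\epsilon)$ and leaves a gap of that order. Polynomially many simulations therefore make all tests correct with high probability, and we condition on this.

### C. The StretchSeed Algorithm

A demand is *heavy* if $y_{dj}\ge1-\epsilon$ for some $j$. We then take the largest such $j$ and call $h=2^j$ its *level*. All other demands are *light*, and for them we take $j=0$ and $h=1$. We write $N,F,\bar F$ for the objects with this index.

A heavy demand is *near* if $x(N)\ge1-2\epsilon$, and *far* otherwise. A set $Z$ *serves* it if $H_{Mt}(u,Z)\ge10h$.

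We use three subroutines.

- **Scan.** Go through a list of demands, maintaining the set $A$ of users kept so far. Keep a demand only if $H_{2Mt}(u,A)\le4h$, and discard it only if $H_{2Mt}(u,A)\ge3h$.
- **Far net.** For one deadline, scan the far demands by decreasing level. Then scan the survivors in reverse order, starting again from $A=\emptyset$. Return the users that survive both scans.
- **Bundles.** For one deadline, list the near demands by decreasing level, followed by the light demands by decreasing $x(N)$. Keep each set $N$ that is disjoint from those already kept. The kept sets are the bundles.

Two deadlines give two families of disjoint bundles, which can be rounded together.

**Lemma 5.** *Given two families, each of pairwise disjoint sets, and $x'\in\mathbb R_{\ge0}^V$, one can sample a set $W$ that meets each member $N$ with probability at least $\min\{1,x'(N)\}$. Moreover $\mathbb E|W|\le(1+\epsilon)x'(V)$, and $W$ is a union of independent random sets ("blocks") of size $O(1/\epsilon)$.*

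The light demands are first satisfied in expectation. The next lemma turns this into a guarantee for a single outcome.

**Lemma 6.** *Let $\Phi$ be nonnegative, monotone and submodular. Let $Y$ be a union of independent blocks of size at most $b$, with $\mathbb E\Phi(Y)\ge(1+\epsilon/2)g$ and $g>0$. For $\beta\le1/2$, greedy selection finds a set $S_0$ of size $O(b\epsilon^{-2}\log(1/\beta))$ with $\Pr[\Phi(S_0\cup Y)\ge g]\ge1-\beta$.*

Let $D$ be the number of distinct deadlines. For a light demand put $y'_d=\max\{0,y_{d0}-\zeta\}$. For each group, summing over its light demands, put

$$\Phi_l(S)=\sum(1-c_{Ct_l}(u,S)),\qquad g_l=\sum y'_d .$$

**Algorithm 1: StretchSeed** (for a budget $k$)

1. Solve (2) and (3). Draw $Z=\mathrm{Poi}(\alpha x)$ and seed $Z$.
2. Use one of three variants.
   - **(a) Any $D$.** Take $\epsilon=1/10$ and $\alpha=7+\lceil\log_2(J+1)\rceil$. For each level, scan its heavy demands by increasing deadline. Seed the user of a kept demand whenever $H_{Mt}(u,Z)<3h$, and never when $Z$ serves it.
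   - **(b) Small $D$.** Take $\epsilon=1/(10D)$ and $\alpha=\lceil3\ln(1/\epsilon)\rceil$. Seed all far nets. Seed one node in each bundle that belongs to a near demand and is missed by $Z$.
   - **(c) $D\le2$.** Take $\alpha=\epsilon$. Seed all far nets. Seed the set $W$ of Lemma 5 for the bundles and $x'=(1+3\epsilon)x$.
3. Let $Y=Z$ in (a) and (b), and $Y=Z\cup W$ in (c). For each $l$ with $g_l\ge\zeta$, seed the set of Lemma 6 for $\Phi_l$, $g_l$ and $\beta=\epsilon/(4L)$.
4. In each group $V^l$, seed the user with the largest estimated probability of being missed at time $Ct_l$.

We run Algorithm 1 $O(\epsilon^{-1}\log n)$ times for each $k\le n$. We return the smallest output whose quotas are confirmed by simulation.

### D. Theoretical Analysis

The first lemma treats heavy demands, whose guarantee holds in every run. The second treats light demands.

**Lemma 7.** *After Step 2, the seed set $S$ satisfies $H_{4Mt}(u,S)\ge h$ for every heavy demand. Its expected size is $O(k\log\log\log n)$ in variant (a), $O(k\log2D)$ in (b), and at most $(1+14\epsilon)k$ in (c).*

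**Lemma 8.** *Every light demand satisfies $\mathbb E[1-c_{Ct}(u,Y)]\ge(1+\epsilon/2)y'_d$.*

**Theorem 2.** *Under Assumptions 1–3, MTAP with $L$ quotas and $D$ distinct deadlines has randomized algorithms with the following guarantees. Their time is polynomial in the input size, and in $1/\epsilon$ for (c).*

*(a) An absolute constant stretch and $O(\log\log\log n)\,\mathrm{OPT}+O(L\log2L)$ seeds.*

*(b) Stretch $O(D^3\log2D)$ and $O(\log2D)\,\mathrm{OPT}+O(D^2L\log2L)$ seeds.*

*(c) For $D\le2$ and $0<\epsilon\le1/10$, stretch $O(\epsilon^{-3}\log(1/\epsilon))$ and $(1+\epsilon)\mathrm{OPT}+O(\epsilon^{-3}L\log(L/\epsilon))$ seeds.*

Some dependence on $L$ is unavoidable, since MTAP on a graph with no edges contains Hitting Set.

## V. Hardness

We encode Set Cover with one rate per class of elements. Later classes use links that are slower but much more reliable, so that links of one class cannot substitute for links of another.

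**Lemma 9.** *Consider a set system with universe $U=U_1\sqcup\dots\sqcup U_m$, where all parts are nonempty. Suppose each set has at most one element in each part, and each element lies in between $1$ and $\Delta$ sets. Let $C\ge1$ be an integer, let $0<\mu<1$, and put $\Gamma=\lceil600\Delta C^2m^2/\mu\rceil$. Let $n_0$ be the number of sets plus $|U|$.*

*One can construct a TAP-DIP instance satisfying Assumptions 1–3, with $m-1$ rate changes, $R\le\Gamma^m$ and at most $n_0(2^{\Gamma^m+3}|U|)^m$ nodes, such that:*

*(i) every set cover gives a feasible seed set of the same size;*

*(ii) every seed set $S$ of stretch $C$ gives a set cover of size at most $|S|+m\mu|U|$.*

**Theorem 3.** *There are absolute constants $\epsilon_0,c_0>0$ such that, for every constant $C$, no randomized polynomial-time algorithm finds seed sets of stretch $C$ and size $\rho\cdot\mathrm{OPT}+\mathrm{polylog}(n)$ for TAP-DIP under Assumptions 1–3 in any of these cases:*

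*(a) $K=2$ and $\rho=1+\epsilon_0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$;*

*(b) at most $K$ changes, for any sufficiently large fixed $K$, and $\rho=c_0\log K$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$;*

*(c) $K$ unrestricted, $R\le\log n$ and $\rho=c_0\log\log\log n$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(\nu^{O(\log\log\nu)})$, where $\nu$ is the input length.*

By Lemma 1, the same bounds hold for MTAP with $K+1$ deadlines.

## VI. Conclusion and Future Works

Under our three assumptions, a constant amount of extra time reduces the asymptotic ratio of TAP-DIP from logarithmic to $1+\epsilon$ for one rate change. It reduces it to $\Theta(\log\log\log n)$ for arbitrary schedules of polynomial range. The boundary for approximation schemes lies between one rate change and two.

Our stretch constants are very large, so the results classify the problem and do not yet give a practical algorithm. We have not treated triggers on the actual number of influenced users, or edges that may never transmit. We leave these cases for future work, together with the question of whether the stretch in Theorem 1(c) must grow as $\epsilon$ shrinks.

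## Appendix: The Proofs

We use the following published results.

**Fact A** ([16, Theorem 3.1, eq. (17), and Theorem 3.4]). Consider independent percolation on a finite digraph. Let $\mathcal C_s$ be the set of arcs on open paths from a source $s$, which may be a set of vertices.

1. If $p(X)$ is the probability that $s$ reaches no vertex of $X$, then $p(X)p(X')\le p(X\cup X')\,p(X\cap X')$.
2. Condition on no vertex being reachable from both $s$ and $s'$. Then any two functions that are increasing in $\mathcal C_s$ and decreasing in $\mathcal C_{s'}$ are positively correlated.

**Fact B** ([18]). Let $X\ge0$ be a function of independent variables. Suppose there are functions $X_i$, not depending on the $i$th variable, with $0\le X-X_i\le1$ and $\sum_i(X-X_i)\le X$. Then

$$\mathbb Ee^{-X}\le e^{-(1-1/e)\mathbb EX},\qquad\Pr[X\le\mathbb EX-s]\le e^{-s^2/(2\mathbb EX)}.$$

The hypothesis holds for a normalized monotone submodular function of a union of independent blocks, provided each block contributes at most 1.

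### Proof of Lemma 1

Round each rate down to a power of two, and drop the thresholds at which the rate no longer changes. The new finishing time satisfies $\mathcal T\le\mathcal T'\le2\mathcal T$. Let $L'\le L$ thresholds remain, with weights $w_i>0$ as in (1).

For an optimal set $O$, put $a_i=\lfloor L'w_i\tau_i(O)/(2T)\rfloor+1$. These positive integers sum to at most $2L'$, so there are at most $4^L$ candidate vectors. For each candidate, solve MTAP with groups $V$, quotas $\theta_i$ and deadlines $t_i=2Ta_i/(L'w_i)$.

Every output has $\mathcal T\le\sum_iw_iCt_i\le4CT$. For the correct vector, $O$ is feasible for the MTAP instance. Return the smallest output. ∎

### Proof of Lemma 2

Condition on the cascade from $A$ up to time $t$. The remaining delays on arcs into inactive nodes are independent. By Assumption 2, they are stochastically no longer than fresh delays. Hence

$$c_{t+t'}(A,X)\le\mathbb E\,c_{t'}(B_t(A),X).\tag{4}$$

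Take $A=\{u\}$. The integrand is zero if $B_t(u)$ meets $X$, and is always at most $c_{t'}(u,X)$. This gives (i). Splitting on whether $B_t(u)$ meets the intermediate set gives (ii).

For (iii), fix an integer $P$ and build a *layered graph* on the vertices $(v,a)$, $0\le a\le P$. Arcs $(v,a)\to(v,a+1)$ are always open. For each arc $(v,w)$ of the network, put $\Lambda_i=\Lambda(it/P)$ and $\Lambda_{-1}=0$. For $i\ge1$, add the arcs $(v,a)\to(w,a+i)$, each closed independently with probability

$$\exp\big(-(\Lambda_i-2\Lambda_{i-1}+\Lambda_{i-2})\big).$$

This is a probability by convexity. We read it as 0 if $\Lambda_i=\infty$.

Suppose $v$ is first reached in layer $a$. The exponents telescope, so no arc from the reached copies of $v$ enters a copy of $w$ by layer $a+i$ with probability $e^{-\Lambda_i}$. This happens independently for different $w$ and independently of the past. Thus the nodes reached in layer $P$ from $A\times\{0\}$ are distributed as $B_t(A)$ with all delays rounded up to multiples of $t/P$.

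Delays have densities, so these rounded balls converge almost surely to $B_t(A)$ as $P\to\infty$. Fact A(1) passes to the limit and gives submodularity. ∎

### Proof of Lemma 3

The event $B_t(A)=X$ depends only on arcs whose tails lie in $X$. So several balls are pairwise disjoint with the same probability whether they are grown in one sample or in independent samples. The same holds for clusters in the layered graph. With (4) and symmetry, this gives

$$\Pr[B_t(u)\cap B_t(A)=\emptyset]\ge c_{2t}(u,A).\tag{5}$$

*(i)* By (5), the ball $B_{t_i}(u_i)$ avoids $B_{t_i}(\{u_j:j<i\})$ with probability at least $e^{-4h}$. These events are increasing in the delays. By Harris's inequality, they all hold with probability at least $e^{-4hm}$, and then the balls $B_{t_i}(u_i)$ are pairwise disjoint.

Now grow the balls independently. If they are disjoint, at least $m-|Z|$ of them miss $Z$. Therefore

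$$e^{-4hm}\le2^me^{-10h(m-|Z|)}.$$

This yields $10h|Z|\ge(6h-\ln2)m\ge5hm$.

*(ii)* Work in the layered graph with sources $(u_i,0)$. Let $I_i$ be the event that the cluster of $u_i$ is vertex-disjoint from all the other clusters, and let $I=\bigcap_iI_i$. Clusters are disjoint exactly when their last layers are, and rounding only shrinks balls. So (5) gives $\Pr[I_i]\ge e^{-8h_i}$, and $\Pr[I]>0$ by Harris's inequality.

Let $E_i$ be the event that the cluster of $u_i$ meets $Z\times\{P\}$. As $P\to\infty$, the probability of its complement tends to at most $e^{-10h_i}$. Hence $\Pr[E_i\mid I_i]\ge1/2$ for large $P$.

Given $I_i$, the event $E_i$ is increasing in the cluster of $u_i$, and $I$ is decreasing in the joint cluster of the other sources. By Fact A(2), $\Pr[E_i\mid I]\ge1/2$. On $I$, at most $|Z|$ of the events $E_i$ occur. Thus $m/2\le|Z|$. ∎

### Proof of Lemma 4

Let $O$ be feasible with $|O|\le k$. Define the point $p^*$ by $x=\mathbf 1_O$, $f_d=c_t(u,O)$ and $y_{dj}=\min\{1,2^{-j}H_t(u,O)\}$. It satisfies (2).

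Fix a pair $(d,j)$ and drop the subscripts. Given a current point $p^\circ$ with seed vector $x^\circ$, let $Z=\mathrm{Poi}(x^\circ)$ and consider the linear inequality

$$y\le x(N)+\mathbb EF(Z)+\sum_vx_v\,\mathbb E[F(Z\cup\{v\})-F(Z)].\tag{6}$$

It holds at $p^*$. If $O$ meets $N$, the right side is at least 1. Otherwise $y=F(O)$, and (6) follows from submodularity.

The map $a\mapsto\bar F(ax^\circ)$ is concave by submodularity, and it vanishes at 0. Its derivative at $a=1$ is the sum in (6) evaluated at $x^\circ$. That sum is therefore at most $\bar F(x^\circ)$. So if $p^\circ$ violates (6) by at most $\zeta$, it satisfies (3).

Start at any point of the polytope (2). Estimate each inequality (6) to within $\zeta/4$ uniformly on the unit cube, and stop if no estimated violation exceeds $\zeta/2$. Otherwise some estimated inequality separates $p^\circ$ from $p^*$ with margin $\zeta/4$. Its normal $\mathbf a$ has $\|\mathbf a\|^2=O(n)$.

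Move a distance $\zeta/(4\|\mathbf a\|)$ against this normal and project back onto (2). The squared distance to $p^*$ falls by $\Omega(\zeta^2/n)$. The process therefore stops after polynomially many steps. ∎

### Proof of Lemma 5

Form a bipartite multigraph whose vertices are the members of the two families. Each node $v$ becomes an edge of weight $x'_v$ between the members containing it, with a private dummy endpoint where there is no such member.

Shift weight alternately around cycles until the support is a forest. This preserves all weighted degrees. Then cap each weight at 1, which preserves the minimum of 1 and each weighted degree.

Root each tree and work upward. Whenever the weight still attached below a vertex reaches $1/\epsilon$, put one node of that member into $W$, unless the vertex is a dummy. Then split the vertex into one copy per incident edge. Each such step detaches weight at least $1/\epsilon$, so there are at most $\epsilon x'(V)$ steps. Every final component has weight at most $1/\epsilon+1$.

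By integrality of flows, the weights in a component are a convex combination of edge sets in which every degree, and the total, is rounded up or down. Sample such a set independently in each component and add it to $W$. An unsplit member $N$ is met with probability at least $\min\{1,x'(N)\}$. Each block has at most $1/\epsilon+2$ nodes. ∎

### Proof of Lemma 6

Put $\kappa=\epsilon^2g/(10b\ln(1/\beta))$. Repeatedly add nodes of marginal value at least $\kappa/2$. Stop when no marginal exceeds $\kappa$, or when $\lceil2g/\kappa\rceil$ nodes have been added. In the second case $\Phi(S_0)\ge g$ already.

In the first case, apply Fact B to $(\Phi(S_0\cup Y)-\Phi(S_0))/(b\kappa)$. Let $\bar g=\mathbb E\Phi(S_0\cup Y)\ge(1+\epsilon/2)g$. Then

$$\Pr[\Phi(S_0\cup Y)<g]\le\exp\Big(-\frac{(\bar g-g)^2}{2b\kappa\bar g}\Big)\le\exp\Big(-\frac{\epsilon^2g}{10b\kappa}\Big)=\beta.\qquad∎$$

### Proof of Lemma 7

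*Sampling.* Let $Z'=\mathrm{Poi}(ax)$ with $a\ge\epsilon$. By monotonicity and concavity, $\bar F(ax)\ge\epsilon\bar F(x)$. Applying Fact B to $F/\gamma$ gives, for every demand,

$$\mathbb Ee^{-F(Z')/\gamma}\le\exp(-12\bar F(x)/\epsilon^2).\tag{7}$$

A far demand has $\bar F(x)\ge\epsilon/3$ by (3). So $\Pr[F(Z')\le\gamma]\le e^{1-4/\epsilon}\le1/2$. When $F(Z')>\gamma$, Lemma 2(i) shows that $Z'$ serves the demand.

A near demand is served by any node of $N$, and $\mathrm{Poi}(x)$ meets $N$ with probability at least $1-e^{-0.8}>1/2$. In summary:

- $\mathrm{Poi}(x)$ serves each heavy demand with probability at least $1/2$.
- $\mathrm{Poi}(\epsilon x)$ serves each far demand with probability at least $1/2$.

*Variant (a).* Fix a level. By Lemma 3(i), applied with the times $Mt$, any set $Z'$ serves at most $2|Z'|$ of the kept demands. Taking $Z'=\mathrm{Poi}(x)$ and averaging shows that at most $4k$ demands are kept.

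The set $Z$ is a union of $\alpha$ independent copies of $\mathrm{Poi}(x)$, so it fails to serve a kept demand with probability at most $2^{-\alpha}$. Over all $J+1$ levels, the expected number of added seeds is at most $4k(J+1)2^{-\alpha}\le k$. Since $J=O(\log\log n)$, the size bound follows.

Every kept demand ends with $H_{Mt}(u,S)\ge3h$. A discarded demand reaches, within time $2Mt$, the user of a kept demand whose deadline is no later, except with probability $e^{-3h}$. By Lemma 2(ii), $c_{3Mt}(u,S)\le2e^{-3h}\le e^{-h}$.

*Far nets.* Let $A$ be a far net. The two scans and subadditivity of $H$ give $H_{2Mt}(u,A\setminus\{u\})\le8h$ for each of its demands. By Lemma 3(ii), any $Z'$ serves at most $2|Z'|$ of them. Taking $Z'=\mathrm{Poi}(\epsilon x)$ gives $|A|\le4\epsilon k$.

A demand discarded in the second scan has $c_{2Mt}(u,A)\le e^{-3h}$. A demand discarded in the first scan reaches a survivor of that scan of level at least $h$, except with probability $e^{-3h}$. Hence $c_{4Mt}(u,A)\le2e^{-3h}\le e^{-h}$ for every far demand with this deadline.

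*Bundles.* Take a near or light demand. Its set $N$ meets the bundle $N'$ of a demand no later in the list, with user $u'$ and level at least $h$. Any $s\in N'$ is joined to $u$ by three links: from $u$ to a node of $N\cap N'$, then to $u'$, then to $s$. Each link has $H_{Mt}\ge10h$. Therefore

$$c_{3Mt}(u,s)\le3e^{-10h}\le e^{-h}\qquad\text{for all }s\in N'.\tag{8}$$

If the demand is near, so is the demand that owns $N'$. It remains to check that the bundles of near demands are all hit, and to count the seeds.

*Variant (b).* These bundles are hit by construction. There are at most $k/(1-2\epsilon)$ of them per deadline, and $Z$ misses each with probability at most $e^{-0.8\alpha}\le\epsilon$. Together with the far nets, Step 2 adds $O(\epsilon Dk)=O(k)$ seeds in expectation, and $\mathbb E|Z|\le\alpha k$.

*Variant (c).* These bundles have $x'(N')\ge(1+3\epsilon)(1-2\epsilon)\ge1$, so $W$ always hits them. The expected size is at most

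$$\epsilon k+8\epsilon k+(1+\epsilon)(1+3\epsilon)k\le(1+14\epsilon)k.\qquad∎$$

### Proof of Lemma 8

Write $y'=y'_d$ and $a=x(N)$. We have $y'\le1-\epsilon$, and $y'\le a+2\bar F(x)$ by (3).

*Case 1: $2\bar F(x)>\epsilon a$.* Then $y'\le3\bar F(x)/\epsilon$. Lemma 2(i) and (7) give $\mathbb Ec_{Ct}(u,Z)\le e^{-4y'/\epsilon}$. The inequality $1-e^{-4y'/\epsilon}\ge(1+\epsilon/2)y'$ holds at $y'=0$ and at $y'=1-\epsilon$. By concavity it holds in between.

*Case 2: $2\bar F(x)\le\epsilon a$.* Then $a\ge y'/(1+\epsilon)$. We claim that $H_{3Mt}(u,Y)\ge1$ with probability at least $(1+\epsilon)y'$.

In variants (a) and (b), $\alpha\ge3\ln(1/\epsilon)$, and $Z$ meets $N$ with probability at least $1-e^{-\alpha y'/(1+\epsilon)}$. At $y'=1-\epsilon$ this is at least $1-\epsilon^2$. The claim follows by concavity.

In variant (c), the order of the list ensures that $W$ meets the bundle $N'$ in (8) with probability at least $\min\{1,(1+3\epsilon)a\}\ge(1+\epsilon)y'$. This proves the claim.

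When $H_{3Mt}(u,Y)\ge1$, Lemma 2(i) gives $c_{Ct}(u,Y)\le\epsilon/4$. Finally, $(1+\epsilon)(1-\epsilon/4)\ge1+\epsilon/2$. ∎

### Proof of Theorem 2

Consider a run with $k=\mathrm{OPT}$. By Lemmas 7 and 2(i), each heavy demand fails at time $Ct$ with probability at most $\epsilon e^{-3h}$. If $h=2^J$, this is at most $\zeta$. Otherwise, maximality of the level and (2) give $f_d\ge\epsilon3^{-2h}\ge\epsilon e^{-3h}$. In both cases the failure probability is at most $f_d+\zeta$.

By Lemmas 8 and 6, with probability at least $1-\epsilon/4$, the set after Step 3 has $\Phi_l\ge g_l-\zeta$ for all $l$. The marginals needed in Lemma 6 can be estimated in polynomial time because $g_l\ge\zeta$ whenever that lemma is used.

Each light demand has $y'_d\ge1-f_d-\zeta$. So by (2), the expected influence in $V^l$ is at least $q_l-(n+1)\zeta\ge q_l-\xi$, where $\xi=1/(10n)$.

If this influence is below $q_l+1/2$, then some user of $V^l$ is missed with probability at least $1/(2n)=5\xi$, because $q_l\le|V^l|-1$. Step 4 then gains at least $4\xi$. Every quota is thus exceeded by at least $3\xi$, and simulation confirms it. We accept only sets whose estimates exceed the quotas by the estimation error $\xi$, so every accepted set is feasible.

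By Markov's inequality, the size after Step 2 is at most $1+\epsilon$ times its mean with probability at least $\epsilon/2$. A run therefore succeeds with probability at least $\epsilon/4$, and repetition amplifies this.

Steps 3 and 4 add $O(Lb\epsilon^{-2}\log(L/\epsilon))$ seeds, where $b=1$ in (a) and (b), and $b=O(1/\epsilon)$ in (c). The stretch is $C=O(\epsilon^{-3}\log(1/\epsilon))$. Substituting each variant's $\epsilon$, and rescaling $\epsilon$ in (c), gives the theorem. ∎

### Proof of Lemma 9

Put $Q=10Cm$, $t_j=Q^{j-1}$ and $h_j=\Gamma^j$. An edge of *type $j$* has delay $t_j(1+X/h_j)$, where $X$ is a standard exponential variable. This satisfies Assumption 2.

Create a node for each set and each element. Join each $e\in U_j$ by type-$j$ edges to the sets containing it, and to $W_j$ new leaves, where

$$W_j=2^{h_j+2}n_{j-1},\qquad n_j=n_{j-1}+W_j|U_j|.$$

The number of nodes is $n_m$, which obeys the stated bound. Define

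$$\theta_j=(1-2^{1-h_j})W_j|U_j|,\qquad r_j=Q^j,\qquad T=4m.$$

The thresholds increase, and $\theta_m\le n_m-1$. The weights in (1) satisfy $1/(2t_j)\le w_j\le1/t_j$.

*(i)* Seed a cover. A type-$j$ delay exceeds $2t_j$ with probability $e^{-h_j}$. So each type-$j$ leaf is reached by time $4t_j$ with probability at least $1-2^{1-h_j}$. Thus $\tau_j\le4t_j$ and $\mathcal T\le T$.

*(ii)* We may assume $|S|\le|U|$. Map each seed to a set: a set node to itself, and an element or one of its leaves to a set containing that element. It suffices to show that these sets leave fewer than $\mu|U|$ elements uncovered in each part. Suppose this fails for $U_j$.

For an uncovered $e\in U_j$, consider the region consisting of $e$, its leaves and the sets containing it. The region contains no seed. Every arc entering it ends at a set node and has a type other than $j$. Arcs of type $i>j$ take longer than $t_{j+1}$. There are at most $\Delta$ entering arcs of each type $i<j$. So the region is still untouched at time $t_{j+1}$ with probability at least

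$$\exp\Big(-\Delta\sum_{i<j}h_iQ^{j+1-i}\Big)\ge\exp\Big(-\frac{2\Delta Q^2h_j}{\Gamma}\Big)\ge2^{-h_j/2}\ge\frac3\mu\,2^{-h_j}.$$

Leaves of types above $j$ cannot be reached by then unless they are seeds. Hence

$$\mathbb I_{t_{j+1}}(S)\le n_{j-1}+|S|+W_j|U_j|-3\cdot2^{-h_j}W_j|U|\le\theta_j+2n_{j-1}-4n_{j-1}|U|<\theta_j .$$

It follows that $\tau_j(S)\ge Qt_j$ and $\mathcal T(S)\ge Q/2>CT$, a contradiction. ∎

### Proof of Theorem 3

In each reduction we take disjoint copies of the set system, so that the target cover size $k$ is at least the length $\nu$ of the SAT input. Additive terms $\mathrm{polylog}(n)$ are then $o(k)$.

*(a)* Petrank [19] gives a constant $\delta>0$ for three-dimensional matching with bounded occurrences and parts of size $k$. It is NP-hard to distinguish instances with a perfect matching from those in which every matching has size less than $(1-\delta)k$.

In a cover by $(1+\delta/2)k$ triples, at most $3\delta k/2$ triples overlap an earlier one. The others form a matching of size at least $(1-\delta)k$. So in the second case every cover is larger than $(1+\delta/2)k$.

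Apply Lemma 9 with $m=3$ and $\mu=\delta/36$, so that $m\mu|U|=\delta k/4$. In the first case $\mathrm{OPT}\le k$. In the second, every seed set of stretch $C$ is larger than $(1+\delta/4)k$. The construction has polynomial size, and we may take $\epsilon_0=\delta/8$.

*(b) and (c)* We use the Lund–Yannakakis reduction [20] with parallel repetition [21], as presented in [22, Section 16.4]. There is a constant $c$ with the following property. For each $\lambda\ge16$, SAT reduces in time $\nu^{O(\log\lambda)}2^{O(\lambda)}$ to distinguishing set systems with a cover of size $k$ from those in which every cover is larger than $\lambda k/8$. All set sizes and element frequencies are at most $\Delta=2^{c\lambda}$. The bound $\Delta$ holds because the label cover instance has degree and alphabet size $\mathrm{poly}(\lambda)$, and each edge gadget has size $2^{O(\lambda)}$.

We may assume $k\ge|U|/\Delta$, since otherwise no cover of size $k$ exists. Greedy colouring splits $U$ into $m\le\Delta^2$ parts that meet each set at most once. Apply Lemma 9 with $\mu=1/(m\Delta)$. In the first case $\mathrm{OPT}\le k$. In the second, every seed set of stretch $C$ is larger than $(\lambda/8-1)k$.

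For (b), take $\lambda=\lfloor\log_2K/(2c)\rfloor$. Then $m\le K$, and the reduction is polynomial.

For (c), take $\lambda=\lfloor\log_2\log_2\log_2\nu/(4c)\rfloor$. Then $\Delta^2\le\sqrt{\log_2\log_2\nu}$, so $\Gamma^m\le\log\nu$ for large $\nu$. The instance has $\nu\le n\le\nu^{O(\log\log\nu)}$ nodes and $R\le\log n$. The gap is $\Omega(\log\log\log n)$, with a constant independent of $C$. ∎
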